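# Anchored Leave-One-Out: Estimating the Error of Greedy Trees and Other Unstable Rules Without a Holdout

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the error of a model be estimated from the same $n$ points that trained it, with no assumptions on their distribution? The classical guarantees require a stable algorithm or a model of small capacity, and deep greedy decision trees offer neither. We introduce *anchored leave-one-out*, an estimator that requires only that each *single prediction* be computable from a few adaptively chosen counts of the training data. If the counts behind one prediction total $\ell\ge\log n$ bits, its mean squared error is $O(\ell^4\log^2\ell/n)$ for every distribution. The model may interpolate its data, and changing one training point may change every prediction. As a consequence, the error of a CART classifier of depth $H$ on $d$ features of $b$ bits each can be estimated with mean squared error $\mathrm{poly}(H,d,b,\log n)/n$. Capacity bounds instead grow with the number of leaves, which can be $2^H$. We also prove that a polynomial dependence on $\ell$ is unavoidable.

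## 1 Introduction

An analyst who has fitted a model to all available data would like to know how well that model predicts. A fresh test set of size $n$ would give the answer with mean squared error $O(1/n)$. Splitting off part of the sample gives the same rate, but for a different model.

Without a split, there are two standard routes to a distribution-free guarantee. If deleting a point seldom changes a prediction, the leave-one-out estimate is accurate [1, 2, 3]. If the model has small capacity, the training error is accurate [3]. Greedy trees such as CART [4] fall outside both arguments. One point can change the root split, and with it the whole tree. A deep tree can also have a number of leaves proportional to $n$. Kearns and Ron [5] asked for leave-one-out guarantees for heuristics of this kind. To our knowledge, an even more basic question has remained open:

> Does *any* estimator recover the error of a deep greedy tree from its training sample at nearly the test-set rate, uniformly over distributions?

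We show that the answer is yes for all trees of polylogarithmic depth, whatever their number of leaves. The reason is that, although the tree depends on the sample through a huge number of statistics, the prediction at a given point depends only on those along one branch.

We formalize this as the *local cost* of a learning rule, and prove that small local cost suffices for error estimation (Theorem 1). The theorem applies directly to trees on binary or binned features, to regression forests of such trees, and to local learning rules. CART with exhaustive threshold search appears to have large local cost, since it examines every threshold. We show that with high probability its search can be reproduced from few counts (Theorem 2). Finally, the dependence on local cost cannot be better than polynomial (Theorem 3).

These results concern what is statistically possible. The estimator takes time exponential in the local cost, and we do not determine the optimal exponent of $\ell$.

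## 2 Problem setup

We observe $Z_1,\dots,Z_n$, drawn i.i.d. from an unknown distribution $P$ on a space $\mathcal Z$. In classification, $Z_i=(X_i,Y_i)$. We identify the sample with $D=\sum_i\delta_{Z_i}$. More generally, a *configuration* is a finite sum of point masses with integer coefficients, which may be negative.

Let $f_z(D)\in[-1,1]$ be the loss at the test point $z$ of the model trained on $D$. Our target is the random variable

$$L=\int f_z(D)\,dP(z).$$

A *query* is a pair $(\phi,Q)$, where $\phi:\mathcal Z\to\mathbb Z$ and $Q\ge2$ is an integer. Its answer on a configuration $a$ is $\int\phi\,da \bmod Q$, and its cost is $\log Q$. For example, counting the sample points in a given set costs $\log(n+1)$. A *program* asks queries one at a time, choosing each from the earlier answers, and then outputs a number in $[-1,1]$.

**Definition 1.** A rule has *local cost at most $\ell$* if, for every $z$, some program computes $f_z(D)$ and has total cost at most $\ell$ along every sequence of answers.

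The program may depend on $z$ in any way. It can be run on any configuration $a$, and we write $f_z(a)$ for its output. The estimator knows the programs but not $P$. Randomness attached to individual points, such as subsampling indicators, is included in the $Z_i$. All maps are assumed measurable, and $C$ denotes a universal constant that may change from line to line.

### 2.1 Related work

**Leave-one-out and stability.** The closest results are those of Rogers and Wagner [1] and Devroye and Wagner [2]; see [3, Ch. 24] and [6]. They bound the mean squared error of leave-one-out by $O(\sqrt k/n)$ for $k$ nearest neighbors, and by $O(n^{-1/2})$ for histogram rules and certain kernel rules. In these rules the neighborhoods are chosen without looking at the labels. Later analyses allow general algorithms but assume some form of stability [5, 7, 8]. We assume none.

**Limits of cross-validation.** Blum, Kalai and Langford [9] give assumption-free guarantees for a random choice among the fold models, which is not the model fitted to the full sample. Nachum, Urbanke and Weinberger [10] prove lower bounds for $k$-fold cross-validation. Even for the majority vote, a tree with one leaf, leave-one-out can have mean squared error of order $n^{-1/2}$ [3, 10]. Our rates therefore require a different estimator.

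**Capacity and statistical queries.** Uniform bounds for trees [11] scale, in the worst case, with the number of leaves. Description-length bounds for adaptive queries [12] charge for everything the algorithm learns from the sample. Definition 1 charges only for what one prediction uses. Under it, the training error need not be close to $L$.

**Techniques.** Expanding a query program in characters follows Kushilevitz and Mansour [13], and hashing frequencies into buckets is standard in sparse Fourier algorithms [14]. Our hash combines a random projection with ball carving, as in Andoni and Indyk [15]. Imputing a missing value with a predictor fitted on other folds is the pattern of cross-fitting [16] and cross-prediction [17]. Here the missing value is a point's own contribution to the model. Extrapolation weights of the kind used in Lemma 2 appear in [18], and the search in Theorem 2 resembles branch-and-bound maximization of a Brownian path [19].

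## 3 Anchored leave-one-out

### 3.1 A single unstable factor

We begin with a variant of the familiar parity example [20]. Let $X$ be nonatomic, let $Y=0$ always, and let $\phi(X)$ be a fair bit. The rule predicts $0$ on its training points and $\sum_i\phi(X_i)\bmod2$ elsewhere. It needs two queries per prediction, and $L$ equals the parity. The training error is $0$, the leave-one-out error is about $1/2$, and the error of a model fitted to a fixed proper subsample is independent of $L$.

The remedy is to treat the parity separately. Suppose that $f_z(a)=u(a)g_z(a)$, where $u(a)=(-1)^{\int\phi\,da}$ and $g$ is stable. Since $u(D)$ is observed and does not depend on $z$, we can apply leave-one-out to $g$ alone:

$$u(D)\cdot\frac1n\sum_i g_{Z_i}(D-\delta_{Z_i})=\frac1n\sum_i u(\delta_{Z_i})\,f_{Z_i}(D-\delta_{Z_i}).$$

The weight $u(\delta_{Z_i})$ restores the effect that $Z_i$ has on the predictions at other points.

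We will split every rule of small local cost into nearly orthogonal pieces of this form. The factor $u$ for each piece is learned from a separate fold.

### 3.2 General anchored leave-one-out

**Frequencies.** A *frequency* is a function $u$ from $\mathcal Z$ to the complex unit circle $\mathbb T$. It acts on configurations by $u(\sum_j t_j\delta_{z_j})=\prod_j u(z_j)^{t_j}$.

A program of cost at most $\ell$ has at most $e^\ell$ complete answer sequences, since uniformly random answers produce each with probability at least $e^{-\ell}$. The indicator that the queries $(\phi_j,Q_j)$ receive the answers $\alpha_j$ is

$$\prod_j\frac1{Q_j}\sum_{t=0}^{Q_j-1}\exp\Big(\frac{2\pi\mathrm i\,t}{Q_j}\Big(\int\phi_j\,da-\alpha_j\Big)\Big).$$

Expanding these products gives a list $U_z$ of frequencies and coefficients $c_z(u)$ such that, for every configuration $a$,

$$f_z(a)=\sum_{u\in U_z}c_z(u)\,u(a),\qquad |U_z|\le e^{2\ell},\qquad \sum_{u\in U_z}|c_z(u)|\le e^\ell. \tag{1}$$

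**Folds.** Let $m=\lfloor(n-1)/4\rfloor$. We designate four disjoint parts of the sample:

- evaluation points $Z_1,\dots,Z_m$;
- anchors $A_1,\dots,A_m$;
- probes $V_1,V_1',\dots,V_m,V_m'$;
- one spare point $S$.

These roles matter only to the estimator. The model is still trained on all of $D$.

**Buckets.** Set $r=\lceil40\ell\rceil$, $R_0=6\sqrt r$ and $R=2rR_0$. Represent a frequency by

$$x(u)=\big(u(V_i)\overline{u(V_i')}\big)_{i\le m}\in\mathbb T^m\subset\mathbb R^{2m}.$$

Draw an $r\times2m$ matrix $G$ with i.i.d. $\mathcal N(0,1/r)$ entries. Then run $r$ rounds, each with an independent unit-rate Poisson process of (center, time) pairs in $\mathbb R^r\times[0,\infty)$.

In each round, a frequency $u$ that is not yet assigned finds the earliest center within distance $R+R_0$ of $Gx(u)$. If that center is within distance $R$, then $u$ joins its *bucket*. Otherwise $u$ waits for the next round. Frequencies left after round $r$ are discarded. We call $G$ together with the Poisson processes the *hash*; it is independent of the data.

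Let $f_{z,B}$ be the part of the sum (1) whose frequencies fall in bucket $B$. Call $B$ *anchored* if it receives a frequency from one of the lists $U_{A_1},\dots,U_{A_m}$, and let $u_B$ be the first such frequency.

**The estimator.** Define

$$\tilde L=\frac1m\sum_{i=1}^m\ \sum_{B\text{ anchored}}u_B(Z_i)\,\overline{u_B(S)}\;f_{Z_i,B}\big(D-\delta_{Z_i}+\delta_S\big). \tag{2}$$

The *anchored leave-one-out estimate* $\hat L$ is the real part of $\tilde L$, clipped to $[-1,1]$. Each evaluation point is replaced by a second copy of $S$, which keeps the sample size fixed. The anchor then imputes the effect of undoing the replacement.

## 4 Accuracy for rules of small local cost

**Theorem 1 (Error estimation from local queries).** *Let $n\ge8$ and $\ell\ge\log n$. For every rule of local cost at most $\ell$ and every distribution $P$,*

$$\mathbb E(\hat L-L)^2\le C\,\frac{\ell^4\log^2\ell}{n}.$$

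The expectation includes the hash. Averaging $\hat L$ over the hash gives a deterministic estimator with the same guarantee. The factor $1/n$ is necessary even for a constant classifier.

The main obstacle in the proof is that the coefficients in (1) may sum to $e^\ell$ in absolute value. Splitting the sum could therefore produce exponentially large pieces. The law of our hash is invariant under translations of $\mathbb T^m$, and this forces the expected total energy of the pieces to be at most one.

The rule may also use half of the sample without any restriction.

**Corollary 1 (An unrestricted half).** *Let $n\ge16$ and $\ell\ge\log n$. Suppose that for every value of the first $\lfloor n/2\rfloor$ points there is a rule of local cost at most $\ell$ in the remaining points, and that its error equals $L$ with probability at least $1-\eta$. Then $L$ can be estimated with mean squared error at most $C\ell^4\log^2\ell/n+4\eta$.*

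This follows by applying Theorem 1 conditionally on the first half.

### 4.1 Example: trees on binary or binned features

Consider a binary classification tree of depth at most $H$, with at most $q$ candidate splits at each node. Suppose that the split, the decision to stop and the leaf label are functions of the label counts in the node and in its candidate children. This covers the Gini, entropy and gain-ratio criteria. Following the branch of the test point gives

$$\ell\le2(q+1)(H+1)\log(n+1).$$

With $d$ binary features we have $q,H\le d$. The error of the *fully grown* tree can thus be estimated with mean squared error $d^8\,\mathrm{polylog}(nd)/n$, although trees on these features form a class of VC dimension $2^d$.

### 4.2 Example: regression forests

Let the responses be $b$-bit numbers in $[0,1]$, and let a forest average trees $h_1,\dots,h_T$ with values in $[0,1]$. Each tree is grown as above from counts and response sums, on a subsample given by independent inclusion indicators. Then

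$$\Big(y-\frac1T\sum_t h_t(x)\Big)^2=\frac1{T^2}\sum_{t,t'}(y-h_t(x))(y-h_{t'}(x)).$$

Attach a uniform pair $(t,t')$ to each observation, to be used only when it acts as a test point. The squared-error risk is then the error of a rule that evaluates two trees. Hence $\ell=O(qH(b+\log n))$, for any number of trees $T$.

### 4.3 Example: local learning

A local learning rule [21] fits a separate model near each test point. With finite-precision data, the radius of the neighborhood can be found by binary search on counts. Local moments, and each coordinate of a local gradient, take one query each. A local model with $p$ parameters, fitted by $T$ steps with $b$-bit per-example gradients, therefore costs $O(pT(b+\log n))$ beyond the radius search. Neither convexity nor a condition on the step sizes is needed.

## 5 Accuracy for CART

We now allow exhaustive threshold search. Let $X\in\{1,\dots,2^b\}^d$ and $Y\in\{0,1\}$. For a vector of label counts $M=(M_0,M_1)$, let

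$$I(M)=(M_0+M_1)\,\iota\Big(\frac{M_1}{M_0+M_1}\Big),\qquad I(0)=0,$$

where $\iota$ is a continuous concave impurity, such as the Gini index or entropy. At a node with counts $N$, a split that sends counts $M$ to the left has gain

$$\Gamma_N(M)=I(N)-I(M)-I(N-M).$$

CART chooses the split $\{x_j\le t\}$ of largest gain over all $j$ and $t$, breaking ties lexicographically. The decision to stop and the leaf label may be any functions of the depth, of $N$ and of the largest gain.

**Theorem 2 (Error estimation for CART).** *Let $n\ge16$, and let $L$ be the misclassification probability of CART, grown on all $n$ points to depth at most $H\ge1$. There is an estimator $\hat L$ such that, for every $P$,*

$$\mathbb E(\hat L-L)^2\le C\,\frac{\ell^4\log^2\ell}{n},\qquad\text{where }\ell=H(db+\log n)^7.$$

In particular, the mean squared error is $\mathrm{polylog}(n)/n$ whenever $H$, $d$ and $b$ are polylogarithmic in $n$. Depth $\lceil\log_2n\rceil$ already permits one leaf per training point. The theorem does not cover bottom-up pruning, and it is uninformative when the depth is a large power of $n$.

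## 6 The dependence on local cost

**Theorem 3 (Lower bound).** *For all integers $1\le s\le n$, there is a binary classification rule of local cost at most $\log(n+1)+14s^2$ for which every estimator satisfies*

$$\sup_P\,\mathbb E(\hat L-L)^2\ge\frac{s}{500\,n}.$$

Thus the optimal exponent of $\ell$ lies between $1/2$ and $4$. At local cost of order $n^2$, no estimator is uniformly consistent.

## References

[1] W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 1978.

[2] L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates; and Distribution-free performance bounds for potential function rules. *IEEE Transactions on Information Theory*, 1979.

[3] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[4] L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

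[5] M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 1999.

[6] A. Celisse and T. Mary-Huard. Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. arXiv:1508.04905.

[7] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[8] P. Bayle, A. Bayle, L. Janson and L. Mackey. Cross-validation confidence intervals for test error. *NeurIPS*, 2020.

[9] A. Blum, A. Kalai and J. Langford. Beating the hold-out: bounds for $k$-fold and progressive cross-validation. *COLT*, 1999.

[10] I. Nachum, R. Urbanke and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits, arXiv:2511.03554; and Minimax limits of $k$-fold cross-validation via majority, arXiv:2605.25859.

[11] Y. Mansour and D. McAllester. Generalization bounds for decision trees. *COLT*, 2000.

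[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[13] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 1993.

[14] H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly optimal sparse Fourier transform. *STOC*, 2012.

[15] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *FOCS*, 2006.

[16] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

[17] T. Zrnic and E. Candès. Cross-prediction-powered inference. *PNAS*, 2024.

[18] P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on $[0,1]$. *Proceedings of the London Mathematical Society*, 1999.

[19] J.-B. Grill, M. Valko and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.

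[20] J. Langford. The cross validation problem. *COLT*, 2005.

[21] L. Bottou and V. Vapnik. Local learning algorithms. *Neural Computation*, 1992.

## Appendix A: Proofs

### A.1 Proof of Theorem 1 (error estimation from local queries)

Two lemmas carry the proof. The first describes the buckets and bounds their total energy. The second shows that a sum of nearly constant frequencies is stable relative to its energy.

For frequencies $u,u'$, write

$$\rho(u,u')=\int u\overline{u'}\,dP,\qquad v(u,u')=1-|\rho(u,u')|^2.$$

Thus $v(u,u')$ is the variance of $u\overline{u'}$ under $P$. We use $m\le e^\ell$ and $e^{-r/4}\le e^{-10\ell}$ throughout.

**Lemma 1.** *Fix frequencies $u,u'$, and let $v=v(u,u')$. In (a) and (b), the probability is over the probes and the hash.*

*(a) If $mv\le r$, then $u$ and $u'$ join different buckets in the same round with probability at most $2e^{-r/4}$.*

*(b) If $mv>16R^2$, then they join the same bucket with probability at most $2e^{-r/4}$.*

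*(c) For any values of the probes, $u$ is discarded with probability at most $2^{-r}$. Moreover, for every $z$, every configuration $a$ and every round $k$,*

$$\mathbb E_{\mathrm{hash}}\sum_{B\text{ in round }k}|f_{z,B}(a)|^2\le2^{1-k}.$$

*Proof.* Let $\Delta=x(u)-x(u')$. Then $\|\Delta\|^2/4$ is a sum of $m$ independent variables in $[0,1]$, with total mean $mv/2$. Given $\Delta$, the standard chi-squared tail bounds show that each of the events $\|G\Delta\|>2\|\Delta\|$ and $\|G\Delta\|<\|\Delta\|/2$ has probability at most $e^{-r/4}$.

(a) A Chernoff bound gives

$$\mathbb P(\|\Delta\|^2>8r)\le e^{(e-1)r/2-2r}\le e^{-r}.$$

Hence $\|G\Delta\|\le R_0$, except with probability $2e^{-r/4}$. Suppose that two points at distance at most $R_0$ both join buckets in one round. The center of each is within $R+R_0$ of the other point, so neither center is earlier than the other. The centers therefore coincide.

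(b) A Chernoff bound gives $\mathbb P(\|\Delta\|^2\le mv)\le e^{-mv/16}\le e^{-r}$. Hence $\|G\Delta\|>2R$, except with probability $2e^{-r/4}$. Two points in one bucket are at distance at most $2R$.

(c) The earliest center within $R+R_0$ of a point is uniform in that ball. A waiting point is therefore assigned in a given round with probability

$$p=\Big(1+\frac1{2r}\Big)^{-r}>\frac12.$$

This proves the first claim.

For $x,x'\in\mathbb T^m$, consider the probability that both join the same bucket in round $k$. The Poisson processes are stationary and isotropic, and $G$ is Gaussian. So this probability depends only on $\|x-x'\|=\|x\overline{x'}-\mathbf 1\|$, where the product is coordinatewise. Write it as $\psi(x\overline{x'})$.

The function $\psi$ is positive definite on $\mathbb T^m$, because it is an average of the kernels $\sum_B\mathbb 1\{x\in B\}\mathbb 1\{x'\in B\}$. It is continuous, because the assignment is almost surely constant near any fixed point. By Bochner's theorem,

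$$\psi(x)=\sum_{t\in\mathbb Z^m}\nu(t)\prod_i x_i^{t_i},\qquad \nu\ge0,\qquad\sum_t\nu(t)=\psi(\mathbf 1)=p(1-p)^{k-1}.$$

Let $a_t=\sum_i t_i(\delta_{V_i}-\delta_{V_i'})$, so that $\prod_i x_i(u)^{t_i}=u(a_t)$. Then

$$\mathbb E_{\mathrm{hash}}\sum_{B\text{ in round }k}|f_{z,B}(a)|^2=\sum_{u,u'\in U_z}c_z(u)u(a)\,\overline{c_z(u')u'(a)}\;\psi\big(x(u)\overline{x(u')}\big)=\sum_t\nu(t)\,|f_z(a+a_t)|^2.$$

The program outputs a number in $[-1,1]$ on every configuration, so this is at most $2^{1-k}$. ∎

**Lemma 2.** *Let $\sigma$ be a random configuration, and let $0<\kappa\le1/(6r)$. There is a probability law $\mu$ on configurations, depending only on $\kappa$, $r$ and the law of $\sigma$, with the following property. Let $g(a)=\sum_w b_w\,w(a)$ be a finite sum of frequencies with $\sum_w|b_w|\le e^\ell$ and $\operatorname{Var}w(\sigma)\le\kappa$ for every $w$. Then, for every configuration $a$,*

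$$\operatorname{Var}g(a+\sigma)\le C\kappa\,r\log^2r\int|g(a+a')|^2\,d\mu(a')+2e^{2\ell}9^{-r}.$$

*Proof.* Let $\sigma_0,\sigma_1,\sigma_1',\sigma_2,\sigma_2',\dots$ be independent copies of $\sigma$, and put

$$\Sigma_t=\sigma_0+\sum_{i=1}^t(\sigma_i-\sigma_i').$$

Write $|\mathbb Ew(\sigma)|^2=1-\operatorname{Var}w(\sigma)=e^{-\theta_w}$, so that $0\le\theta_w\le2\kappa$. Define

$$h_t(\sigma_0):=\mathbb E[g(a+\Sigma_t)\mid\sigma_0]=\sum_w b_w\,e^{-\theta_wt}\,w(a+\sigma_0).$$

The variables $\sigma_0,\dots,\sigma_t$ enter $\Sigma_t$ symmetrically. The centered projections of $g(a+\Sigma_t)$ onto them are orthogonal, so

$$(t+1)\operatorname{Var}h_t(\sigma)\le\mathbb E|g(a+\Sigma_t)|^2. \tag{3}$$

We now recover $h_0$ from large values of $t$. Let $t_0=\lfloor1/(6\kappa r)\rfloor\ge1/(12\kappa r)$. Lagrange extrapolation to $0$ from the nodes $1^2,2^2,\dots,r^2$ has weights

$$\gamma_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2},\qquad|\gamma_j|=\frac{2\,(r!)^2}{(r-j)!\,(r+j)!}\le2.$$

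The remainder formula, applied to $y\mapsto e^{-\theta_wt_0y}$, gives

$$\Big|1-\sum_{j=1}^r\gamma_je^{-\theta_wt_0j^2}\Big|\le\frac{(\theta_wt_0)^r}{r!}\prod_{j=1}^r j^2\le(\theta_wt_0r)^r\le3^{-r}.$$

Thus $h_0$ differs from $\sum_j\gamma_jh_{t_0j^2}$ by at most $e^\ell3^{-r}$ pointwise. By (3) and the triangle inequality,

$$\sqrt{\operatorname{Var}g(a+\sigma)}\le\frac2{\sqrt{t_0}}\sum_{j=1}^r\frac1j\sqrt{\mathbb E|g(a+\Sigma_{t_0j^2})|^2}+e^\ell3^{-r}.$$

Let $\mu$ be the mixture of the laws of $\Sigma_{t_0j^2}$ with weights proportional to $1/j$. Squaring and applying Jensen's inequality finishes the proof. ∎

We turn to the theorem. Let $\kappa_0=16R^2/m=2304\,r^3/m$. We may assume that $m\ge4$ and $24\kappa_0r\le1$, since otherwise the claim follows from $|\hat L-L|\le2$. Taking the real part and clipping can only reduce the error, so it suffices to bound $\mathbb E|\tilde L-L|^2$.

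Let $\mathcal E_B$ be the contribution of bucket $B$ to (2), which is zero if $B$ is unanchored, minus $\int f_{z,B}(D)\,dP(z)$. Then

$$\tilde L-L=\sum_{k=1}^r\ \sum_{B\text{ in round }k}\mathcal E_B-\mathcal E_{\mathrm{disc}}, \tag{4}$$

where $\mathcal E_{\mathrm{disc}}$ is the part of $L$ due to discarded frequencies. The series converges absolutely by (1). By (1) and Lemma 1(c), $\mathbb E|\mathcal E_{\mathrm{disc}}|^2\le e^{2\ell}2^{-r}$.

Fix a round $k$. In the next three steps, all sums are over buckets of this round.

**Different buckets are nearly orthogonal.** Expand $\sum_{B\ne B'}\mathcal E_B\overline{\mathcal E_{B'}}$ using (1) and (2), and write each integral as an expectation over a fresh test point. Every resulting term involves two test points $z,z'$ and frequencies $u\in U_z$, $u'\in U_{z'}$. Each test point is fresh or an evaluation point, so both are independent of the probes and the hash.

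At least $m-2$ evaluation points serve as neither test point. Each such point $Z_j$ enters the term only through the factor $u(Z_j)\overline{u'(Z_j)}$. After we integrate these points out, the term has modulus at most $|c_z(u)c_{z'}(u')|\,|\rho(u,u')|^{m-2}$. It is present only if $u$ and $u'$ join different buckets of round $k$.

If $mv(u,u')>r$, then $|\rho(u,u')|^{m-2}\le e^{-r/4}$. Otherwise Lemma 1(a) applies. Summing over frequencies gives

$$\Big|\mathbb E\sum_{B\ne B'}\mathcal E_B\overline{\mathcal E_{B'}}\Big|\le8e^{2\ell}e^{-r/4}\le8e^{-8\ell}. \tag{5}$$

**Unanchored buckets contribute little.** Given the probes and the hash, let $p_B$ be the probability, for $z\sim P$, that some frequency of $U_z$ joins $B$. Since $\sum_Bp_B\le e^{2\ell}$, at most $e^{3\ell}$ buckets have $p_B>8\ell/m$. Each of them is unanchored with probability $(1-p_B)^m\le e^{-8\ell}$. So all of them are anchored, except with probability $e^{-5\ell}$.

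For an unanchored bucket, Cauchy–Schwarz gives $|\mathcal E_B|^2\le p_B\int|f_{z,B}(D)|^2\,dP(z)$. On the exceptional event we use the bound $\sum_{B\text{ unanchored}}|\mathcal E_B|^2\le e^{2\ell}$. By Lemma 1(c),

$$\mathbb E\sum_{B\text{ unanchored}}|\mathcal E_B|^2\le\frac{8\ell}m\,2^{1-k}+e^{-3\ell}. \tag{6}$$

**Anchored buckets are stable.** In this step, sums are over anchored buckets. Define

$$g_{z,B}(a)=\overline{u_B(a)}\,f_{z,B}(a),\qquad\bar g_B(a)=\int g_{z,B}(a)\,dP(z).$$

Then

$$\mathcal E_B=u_B(D)\Big[\frac1m\sum_{i=1}^mg_{Z_i,B}(D-\delta_{Z_i}+\delta_S)-\bar g_B(D)\Big]. \tag{7}$$

Let $\mathcal H$ denote the probes, the anchors and the hash. Call $z$ *regular* if $v(u,u_B)\le\kappa_0$ whenever $u\in U_z$ joins an anchored bucket $B$. Apply Lemma 1(b) to the at most $me^{4\ell}$ pairs formed by a frequency of $z$ and a frequency of an anchor. This shows that a point $z\sim P$ independent of $\mathcal H$ is regular, except with probability $2e^{-5\ell}$.

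We use two kinds of random configuration. The first is $\sigma=\delta_W$ with $W\sim P$. The second is $\sigma=\delta_W+\delta_{W'}$, where a fair coin decides whether $W'$ equals $W$ or is an independent copy. If $z$ is regular, every frequency $w=u\overline{u_B}$ of $g_{z,B}$ satisfies $\operatorname{Var}w(\sigma)\le4\kappa_0$ for both kinds. For the second kind, this follows from

$$|w(W)w(W')-\rho^2|\le|w(W)-\rho|+|w(W')-\rho|,\qquad\rho=\mathbb Ew(W).$$

Now suppose that $z\sim P$ is independent of $\mathcal H$, that the hash is independent of $z$, $a$ and the sample jointly, and that $\sigma$ is independent of $(z,a,\mathcal H)$. If $z$ is regular, apply Lemma 2 with $\kappa=4\kappa_0$ to each of the at most $e^{2\ell}$ nonzero functions $g_{z,B}$. If $z$ is not regular, use $\sum_B|g_{z,B}|^2\le e^{2\ell}$.

The law $\mu$ in Lemma 2 depends on neither $B$ nor the hash, and $|g_{z,B}|=|f_{z,B}|$. Lemma 1(c) therefore yields

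$$\mathbb E\sum_B\operatorname{Var}_\sigma g_{z,B}(a+\sigma)\le\varepsilon_k:=C\Big(2^{-k}\,\frac{r^4\log^2r}{m}+e^{-3\ell}\Big). \tag{8}$$

Draw fresh points $W_1,\dots,W_m\sim P$, and let $D_i=D-\delta_{Z_i}+\delta_{W_i}$. The bracket in (7) equals $\frac1m\sum_i(\alpha_i+\beta_i+\eta_i)$, where

$$\begin{aligned}\alpha_i&=g_{Z_i,B}(D-\delta_{Z_i}+\delta_S)-g_{Z_i,B}(D_i),\\ \beta_i&=\bar g_B(D_i)-\bar g_B(D),\\ \eta_i&=g_{Z_i,B}(D_i)-\bar g_B(D_i).\end{aligned}$$

For $\alpha_i$, take $z=Z_i$ and $a=D-\delta_{Z_i}-\delta_S$. Then $\alpha_i=g_{z,B}(a+2\delta_S)-g_{z,B}(a+\delta_S+\delta_{W_i})$. Its conditional second moment is at most four times the variance under the second kind of $\sigma$. Hence $\mathbb E\sum_B|\alpha_i|^2\le4\varepsilon_k$.

For $\beta_i$, apply Jensen's inequality, and use (8) with a fresh $z$, with $a=D-\delta_{Z_i}$ and with the first kind of $\sigma$. This gives $\mathbb E\sum_B|\beta_i|^2\le2\varepsilon_k$.

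Each $\eta_i$ has mean zero given everything except $Z_i$, and $\mathbb E\sum_B|\eta_i|^2\le2^{1-k}$ by Lemma 1(c). For $j\ne i$, let $\eta_{ij}$ be $\eta_i$ with $Z_j$ replaced by $W_j$. It does not depend on $Z_j$, and it too has mean zero over $Z_i$. Consequently,

$$\mathbb E\sum_B\eta_i\overline{\eta_j}=\mathbb E\sum_B(\eta_i-\eta_{ij})\,\overline{(\eta_j-\eta_{ji})}.$$

The difference $\eta_i-\eta_{ij}$ is $g_{Z_i,B}(a+\delta_{Z_j})-g_{Z_i,B}(a+\delta_{W_j})$ centered over $Z_i$, where $a=D_i-\delta_{Z_j}$. By (8) and Cauchy–Schwarz, the last display has modulus at most $2\varepsilon_k$.

Combining the three terms,

$$\mathbb E\sum_{B\text{ anchored}}|\mathcal E_B|^2\le3\Big(8\varepsilon_k+\frac{2^{1-k}}m\Big). \tag{9}$$

**Conclusion.** By (5), (6) and (9), the $k$th inner sum in (4) has second moment at most $C\varepsilon_k$. Minkowski's inequality gives

$$\sqrt{\mathbb E|\tilde L-L|^2}\le C\,\frac{r^2\log r}{\sqrt m}\sum_{k=1}^r2^{-k/2}+Cre^{-3\ell/2}+e^\ell2^{-r/2}\le C\,\frac{\ell^2\log\ell}{\sqrt n}.\qquad∎$$

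### A.2 Proof of Theorem 2 (error estimation for CART)

We use Corollary 1, calling the first $n_0=\lfloor n/2\rfloor$ points the *pilot*. The pilot predicts the counts at all thresholds up to sampling noise. Queries are needed only where that noise could change the outcome of the search, and we show that such places are rare.

Let $\Lambda=db+\log n$. Every node of the tree is a box, and there are at most $4^{bd}$ boxes. For a box and a coordinate $j$, let $M(t)=(M_0(t),M_1(t))$ be the label counts of the points in the box with $x_j\le t$, for $0\le t\le2^b$. Let $M'(t)$ be the same counts in the pilot.

Let $\mathcal K$ consist of all sets

$$K=\{x\in[0,N_0]\times[0,N_1]:\Gamma_N(x)\le\gamma\},$$

where $N\in\{0,\dots,n\}^2$ and $\gamma$ is a value of $\Gamma_N$ at an integer point. These sets are convex because $I$ is concave, and $|\mathcal K|\le(n+1)^4$.

Given $K$, an *exit* is a threshold $t\ge1$ with $M(t)\notin K$. A *$(y,h)$-contact* is a threshold $t\ge1$, with no exit at or before it, such that $M(t)+he_y\notin K$. Here $e_0,e_1$ are the coordinate vectors.

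**Lemma 3.** *There is $\lambda=O(\sqrt\Lambda)$, with $\lambda\ge1$, such that both of the following hold with probability at least $1-1/n$.*

*(a) If a box contains $k$ points of a given label, of which $k'$ are in the pilot, then $|k-(n/n_0)k'|\le\lambda\sqrt k$.*

*(b) Take any box, coordinate $j$, set $K\in\mathcal K$, label $y$ and power of two $k\le n$, and let $h=\pm\lceil6\lambda\sqrt k\rceil$. Consider a family of disjoint intervals of thresholds. If each interval contains a $(y,h)$-contact, and contains the $j$th coordinates of at least $k$ label-$y$ points of the box, then the family has $O(\Lambda^3)$ members.*

*Proof.* (a) Given the unordered sample, $k'$ is hypergeometric. Hoeffding's inequality bounds the failure probability for one box and label by $2e^{-2\lambda^2/9}$. A union bound makes the total at most $1/(2n)$.

(b) We may draw a Poisson$(n)$ number of points, since conditioning on the sample size being $n$ multiplies probabilities by at most $e\sqrt n$. Fix one of the $e^{O(\Lambda)}$ choices in the statement, and condition on the points of the other label. Then $M_y(t)=\Pi(\tau_t)$, where $\Pi$ is a unit-rate Poisson process and the times $\tau_t\le n$ are deterministic and nondecreasing.

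Let $w=C_1h^2\Lambda$ for a large constant $C_1\ge100$. Window $i\ge0$ is the time interval $[iw,(i+1)w)$, and threshold $t$ belongs to the window containing $\tau_t$.

Let $\xi\sim\mathrm{Poisson}(w)$. For integers $x$ with $|x-w|\le w/(4|h|)$, multiplying $|h|$ ratios of consecutive Poisson probabilities gives

$$\frac{\mathbb P(\xi=x)}{\mathbb P(\xi=x+h)}\le\Big(1-\frac1{2|h|}\Big)^{-|h|}\le2.$$

The remaining values of $x$ have total probability at most $2e^{-w/(48h^2)}\le2/n^2$. Thus, for every set $E$,

$$\mathbb P(\xi+h\in E)\le2\,\mathbb P(\xi\in E)+2/n^2. \tag{10}$$

For $i\ge1$, let $F_i$ be the event that no exit has occurred by time $(i-1)w$. A contact in window $i$ requires $F_i$. It also requires that adding $h$ to the increment of $\Pi$ over window $i-1$ would produce an exit in window $i$. Applying (10) to that increment,

$$\mathbb P(\text{contact in window }i)\le2\,\mathbb P(F_i\text{ and an exit in window }i)+2/n^2.$$

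The event on the right places the first exit in window $i-1$ or $i$, so it holds for at most two values of $i$. Counting window $0$ as well, the expected number of windows with a contact is at most $6$.

The same bound holds from any window boundary onward, conditionally on the past. By Markov's inequality and the strong Markov property, $12J$ or more windows contain a contact with probability at most $2^{-J}$. Also, every window that meets $[0,n]$ holds at most $2w$ points, except with probability $(n+1)e^{-w/3}$. Taking $C_1$ large and $J=O(\Lambda)$ large makes the total failure probability at most $1/(2n)$, after the union bound and the conditioning on the sample size.

Finally, consider the intervals of the family that have a contact in one given window. All except the first and last have their label-$y$ points inside that window. So there are at most $2+2w/k=O(\Lambda^2)$ of them. Summing over the $O(\Lambda)$ windows proves (b). ∎

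From now on we work on the event of Lemma 3. Any value $M(t)$ can be obtained from the pilot and two counting queries to the rest of the sample.

**Finding the first exit.** Given $K$, we scan dyadic intervals recursively, starting from $\{1,\dots,2^b\}$. To scan $\{t_0+1,\dots,t_1\}$, obtain $M(t_0)$ and $M(t_1)$, and put $k_y=M_y(t_1)-M_y(t_0)$.

1. If the interval is a single threshold, test it directly, and halt if it is an exit.
2. Otherwise, for each $t$ in the interval, form the rectangle with center $M(t_0)+(n/n_0)(M'(t)-M'(t_0))$ and half-widths $\lambda\sqrt{k_0}$ and $\lambda\sqrt{k_1}$. This needs no further queries.
3. If all these rectangles lie in $K$, skip the interval. Otherwise *expand* it: scan its left half and then its right half.

By Lemma 3(a), the rectangle for $t$ contains $M(t)$. The scan therefore finds the first exit, or correctly reports that there is none.

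Consider an expanded interval that does not contain the first exit. It contains a threshold $t$, with no exit at or before it, such that

$$M(t)+s_0e_0+s_1e_1\notin K\qquad\text{for some }|s_y|\le2\lambda\sqrt{k_y}.$$

This point is the midpoint of $M(t)+2s_0e_0$ and $M(t)+2s_1e_1$. By convexity, $M(t)+2s_ye_y\notin K$ for some $y$, and this forces $k_y\ge1$.

Choose the power of two $k$ with $k\le k_y<2k$. Then $|2s_y|\le6\lambda\sqrt k$. Since $M(t)\in K$, convexity shows that $t$ is a $(y,h)$-contact for one of $h=\pm\lceil6\lambda\sqrt k\rceil$.

Intervals at one dyadic level are disjoint. By Lemma 3(b), each level has $O(\Lambda^3\log n)$ expanded intervals. A scan therefore uses $O(b\Lambda^3\log n)$ queries.

**Following a branch.** At a node, query $N$. For each coordinate, a binary search over the at most $(n+1)^2$ values of $\Gamma_N$ finds the smallest $\gamma$ for which there is no exit. This is the largest gain in that coordinate. The first threshold attaining it is the first exit for the next smaller value of $\gamma$. If there is no smaller value, all thresholds tie. Hence $O(d\log n)$ scans recover CART's split exactly.

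For a test point $z$, we do this at the at most $H+1$ nodes of its branch and output the loss. The total cost is

$$O\big(H\,db\,\Lambda^3\log^3n\big)=O(H\Lambda^7).$$

We stop the program with output $0$ if it would exceed this budget or receives inconsistent answers. On the event of Lemma 3, it returns the correct loss for all $z$ simultaneously. Corollary 1 with $\eta=1/n$ completes the proof. ∎

### A.3 Proof of Theorem 3 (lower bound)

The construction uses linear functions over $\mathbb F_2$, a standard source of instability (see, e.g., [10]). Let $J=\lfloor n/s\rfloor$.

The label is always $0$. The features consist of a uniform block index $j\in\{1,\dots,J\}$ and, independently for each $k=1,\dots,4s$, a uniform vector $x_k\in\mathbb F_2^k$ and a bit $y_k$. The distribution has parameters $c_{jk}\in\{0,1\}$ and $\theta_{jk}\in\mathbb F_2^k$. If $c_{jk}=1$, then $y_k=\langle\theta_{jk},x_k\rangle$. Otherwise $y_k$ is an independent fair bit.

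At a test point in block $j$, the rule queries the number $k=N_j$ of training points in that block. If $1\le k\le4s$, it also queries $\sum x_kx_k^\top$ and $\sum x_ky_k$ over the block, modulo $2$. The total cost is at most $\log(n+1)+14s^2$.

Call the block *good* if $1\le k\le4s$ and $\sum x_kx_k^\top$ is invertible. The latter condition holds exactly when the block's $k$ vectors $x_k$ form a basis. In a good block, the rule solves for the unique consistent $\hat\theta$ and predicts $\mathbb 1\{\langle\hat\theta,x_k\rangle\ne y_k\}$. In other blocks it predicts $0$. Therefore

$$L=\frac1{2J}\sum_{j\text{ good}}(1-c_{j,N_j}).$$

Draw all parameters independently and uniformly. The likelihood factorizes over the pairs $(j,k)$. In a good block, the observed bits $y_{N_j}$ are uniform under both values of $c_{j,N_j}$. So, given the data, the variables $c_{j,N_j}$ of the good blocks remain independent fair bits. The Bayes risk is then

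$$\mathbb E\operatorname{Var}(L\mid D)=\frac{\mathbb P(\text{block }1\text{ is good})}{16J}.$$

Since $\mathbb EN_1<2s$, we have $\mathbb P(N_1>4s)\le1/2$. Also $\mathbb P(N_1=0)\le1/e$. A uniform square matrix over $\mathbb F_2$ is invertible with probability at least $0.288$. Hence the Bayes risk is at least

$$\frac{0.288\,(1/2-1/e)}{16J}\ge\frac{s}{500\,n},$$

and so is the worst-case risk of every estimator. ∎
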